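\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bphi}{\boldsymbol{\varphi}}

\title{\textbf{A characterization of Gaussian and Student's \textit{t} autoregressions based on time reversibility}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Mixture autoregressive models with a known stationary distribution have been built from two kinds of time-reversible regimes, Gaussian and Student's $t$ autoregressions. We ask whether there is a third kind. We consider stationary autoregressions with a stable, nonconstant linear mean and IID centred errors whose density is positive and twice continuously differentiable. The volatility is any function of finitely many lags that is locally bounded away from zero and infinity. If the volatility reaches no further back than the mean, we determine all time-reversible processes. They are exactly the Gaussian and Student's $t$ autoregressions when the lags in the mean have no common divisor. Otherwise they form explicit seasonal families with known stationary densities. If the volatility has a longer memory, reversibility still forces Gaussian or $t$ errors, provided that the volatility is bounded away from zero. It forces one of the two autoregressions if some power of the volatility is convex and the lags in the mean have no common divisor. These results carry Weiss's theorem on reversible autoregressions over to conditional heteroskedasticity.
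\end{abstract}

\section{Introduction}

Kalliovirta, Meitz, and Saikkonen (2015) constructed a mixture of Gaussian autoregressions whose stationary distribution can be written down. Meitz, Preve, and Saikkonen (2018) did the same with conditionally heteroskedastic Student's $t$ autoregressions, which go back to Spanos (1994). Virolainen (2020) joined the two kinds of regimes in the G-StMAR model. The mixing weights of these models are made of the stationary densities of the regimes, so only autoregressions with a known stationary density can serve as regimes. Both kinds consist of a linear mean and an IID error multiplied by a volatility. Both are also time-reversible, which is the classical route to an explicit stationary distribution. One would like to know whether this route leads to any other regime, for instance one with skewed errors or a different form of volatility.

For constant volatility the answer is known. Weiss (1975) proved that a nontrivial linear autoregression is time-reversible only if it is Gaussian. His theorem was extended to other linear processes by Hallin, Lef\`evre, and Puri (1988), Breidt and Davis (1992), and Chan, Ho, and Tong (2006). Peters et al.\ (2009) and Bauer, Sch\"olkopf, and Peters (2016) used results of this type to identify the direction of time. Darolles, Gouri\'eroux, and Jasiak (2006) studied reversibility for a different class, the compound autoregressions. ARCH-type models are usually found to be irreversible (Zumbach, 2009; Chicheportiche and Bouchaud, 2012), but the Student's $t$ autoregression shows that there are exceptions.

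In this paper, we determine the exceptions at every autoregressive order. The volatility function and the error density are left unspecified, apart from the regularity conditions of Assumption~\ref{as}. Theorem~\ref{th1} gives a complete classification when the most distant lag of the model appears in the mean. If the lags in the mean have no common divisor, the reversible processes are precisely the two kinds of G-StMAR regimes. Thus reversibility dictates both the error distribution and the way in which the volatility depends on the autoregressive coefficients. If the lags have a common divisor, further seasonal processes appear, and we give their stationary densities. Theorem~\ref{th2} lets the volatility have any finite memory. It determines the error distribution when the volatility is bounded away from zero. It determines the whole process under a convexity condition that the usual ARCH specifications satisfy, again for lags with no common divisor.

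The proofs first condition on the middle of a block of observations. This leaves a bivariate density with location-scale conditionals in both directions, a subject that goes back to Narumi (1923); see Arnold, Castillo, and Sarabia (1999). In causal inference, Zhang and Hyv\"arinen (2009) treated constant scales, Khemakhem et al.\ (2021) treated Gaussian errors, and Immer et al.\ (2023) and Strobl and Lasko (2023) derived a necessary differential equation for the general case. We prove the bivariate facts that we need. They leave arbitrary functions of the middle observations undetermined, and these are found from stationarity by means of a reflection group. The group is generated by two companion matrices, as in Beukers and Heckman (1989), although we use none of their results.

Section~\ref{s2} sets up the models and Section~\ref{s3} states the characterizations. Section~\ref{s4} draws consequences for model building, and Section~\ref{s5} concludes. The bivariate results and the proofs are in two appendices.

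As for notation, blocks of observations are written in chronological order, and $f_n$ is the stationary density of $n$ consecutive observations. The symbol $\boldsymbol{1}_n$ stands for a vector of ones and $\mathbb{Z}_d$ for the integers modulo $d$. The standard $t$-distribution with $m$ degrees of freedom has density proportional to $(1+u^2/m)^{-(m+1)/2}$. ``Almost everywhere'' (a.e.) refers to Lebesgue measure.

\section{Models}\label{s2}

\subsection{Heteroskedastic autoregressions and time reversal}

Let $p\ge1$ and let $z_t$ ($t\in\mathbb{Z}$) be a strictly stationary process satisfying
\begin{equation}\label{model}
z_t=\varphi_0+\sum_{i=1}^p\varphi_iz_{t-i}+\sigma(z_{t-p},\dots,z_{t-1})\,\varepsilon_t ,
\end{equation}
where $\varepsilon_t$ has density $g$ and is independent of $\{z_s:s<t\}$. Write $\bphi=(\varphi_1,\dots,\varphi_p)$. We do not distinguish between specifications that differ by a constant factor moved from $\varepsilon_t$ to $\sigma$, or by a change of $\sigma$ on a null set.

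\begin{assumption}\label{as}
(a) $1-\sum_{i=1}^p\varphi_iz^i\neq0$ for $|z|\le1$.
(b) The density $g$ is positive and twice continuously differentiable on $\R$. It is centred, meaning that it has mean zero or is symmetric about zero.
(c) The function $\sigma:\R^p\to(0,\infty)$ is Borel, and $\log\sigma$ is bounded on bounded sets.
\end{assumption}

No moments of $z_t$ and no continuity of $\sigma$ are assumed. The process is \emph{time-reversible} if $(z_{-t})$ has the same law as $(z_t)$. We also use a weaker property. The process is \emph{bidirectional} if
\begin{equation}\label{back}
z_t=\varphi_0+\sum_{i=1}^p\varphi_iz_{t+i}+\tilde\sigma(z_{t+1},\dots,z_{t+p})\,\tilde\varepsilon_t ,
\end{equation}
where $\tilde\varepsilon_t$ has density $h$ and is independent of $\{z_s:s>t\}$, and where $h$ and $\tilde\sigma$ satisfy (b) and (c). No relation between $(h,\tilde\sigma)$ and $(g,\sigma)$ is imposed. When $z_t$ has finite variance, using the same coefficients in (\ref{model}) and (\ref{back}) is no restriction, since both are then the coefficients of the best linear predictor.

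\subsection{Gaussian, Student's \textit{t}, and seasonal autoregressions}

Suppose $\bphi\ne0$, and set
\[
p_0=\max\{i\ge1:\varphi_i\neq0\},\qquad d=\gcd\{i\ge1:\varphi_i\neq0\}.
\]
Consider the stationary linear autoregression with the coefficients of (\ref{model}) and standard normal errors. Let $\mu$ be its mean and $\boldsymbol{\Gamma}_n$ the covariance matrix of $n$ consecutive values. Put $Q_0=0$ and
\[
Q_n(\bx)=(\bx-\mu\boldsymbol{1}_n)'\boldsymbol{\Gamma}_n^{-1}(\bx-\mu\boldsymbol{1}_n),\qquad \bx\in\R^n .
\]
A \emph{Gaussian autoregression} has normal errors and constant $\sigma$. A \emph{Student's $t$ autoregression of order $n$}, where $p_0\le n\le p$, has standard $t$ errors with $\nu+n$ degrees of freedom and
\begin{equation}\label{stud}
\sigma^2=\frac{b^{-1}+Q_n(z_{t-n},\dots,z_{t-1})}{\nu+n},\qquad b>0,\ \nu>0 .
\end{equation}
Its density $f_{n+1}$ is proportional to $(1+bQ_{n+1})^{-(\nu+n+1)/2}$. For $\nu>2$, this is the process of Meitz et al.\ (2018, Theorem 1) in another parametrization. Both kinds of autoregression are time-reversible, because $\boldsymbol{\Gamma}_{n+1}$ is a symmetric Toeplitz matrix.

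Now let $\varphi_p\ne0$, so that $d$ divides $p$. The autocovariances in $\boldsymbol{\Gamma}_p$ vanish at lags not divisible by $d$. Hence, for $\bx=(x_0,\dots,x_{p-1})$,
\[
Q_p(\bx)=\sum_{j\in\mathbb{Z}_d}q_j(\bx),
\]
where $q_j$ is a positive definite form in the variables $x_l-\mu$ of \emph{season} $j$, that is, with $l\equiv j \pmod d$. We call a function
\begin{equation}\label{B}
B=1+\sum_{\emptyset\ne I\subseteq\mathbb{Z}_d}b_I\prod_{j\in I}q_j
\end{equation}
\emph{admissible} if $b_{\{0\}}>0$ and, for all $I$, $b_I\ge0$ and $b_{I+1}=b_I$. We write $B_0=\partial B/\partial q_0$ and regard $B$ and $B_0$ as functions on $\R^p$. For $d=1$ the admissible functions are $1+bQ_p$ with $b>0$.

\section{Characterizations}\label{s3}

\subsection{Mean and volatility of the same order}

\begin{theorem}\label{th1}
Let $z_t$ satisfy (\ref{model}) and Assumption~\ref{as} with $\varphi_p\neq0$. Then $z_t$ is bidirectional if and only if, for some admissible $B$, one of the following holds.
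\begin{itemize}
\item[(G)] The errors are standard normal and $\sigma^2=1/B_0$.
\item[(St)] The errors are standard $t$ with $m$ degrees of freedom, $\sigma^2=B/(mB_0)$, and $B^{-m/2}$ is integrable over $\R^p$.
\end{itemize}
The stationary density $f_p$ is proportional to $e^{-B/2}$ in case (G) and to $B^{-m/2}$ in case (St). Such a process is time-reversible if and only if $b_{-I}=b_I$ for all $I$.

In particular, if $d=1$, the following are equivalent: (i) $z_t$ is time-reversible; (ii) $z_t$ is bidirectional; (iii) $z_t$ is a Gaussian autoregression or a Student's $t$ autoregression of order $p$.
\end{theorem}

The condition $d=1$ holds whenever $\varphi_1\neq0$. For $d>1$ the seasons can interact through the volatility. The simplest example is
\[
z_t=\varphi_2z_{t-2}+\{b+b'(1-\varphi_2^2)z_{t-1}^2\}^{-1/2}\varepsilon_t,\qquad b,b'>0,
\]
with standard normal errors. Two consecutive observations then have a non-Gaussian density with normal conditionals, of the kind discussed by Gelman and Meng (1991).

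A subset of $\mathbb{Z}_d$ is a translate of its negative if it or its complement has at most two elements. So for $d\le5$, every bidirectional process in Theorem~\ref{th1} is time-reversible. For $d\ge6$, the set $\{0,1,3\}$ is not a translate of its negative, and there are bidirectional processes that are not time-reversible.

\subsection{Volatility with a longer memory than the mean}

When the volatility is driven by past residuals, it involves more lags than the mean, so that $\varphi_p=0$. The next theorem allows this. For a time-reversible process, its conditions on $\tilde\sigma$ follow from those on $\sigma$.

\begin{theorem}\label{th2}
Let $z_t$ satisfy (\ref{model}) and Assumption~\ref{as} with $\bphi\ne0$, and let it be bidirectional.
\begin{itemize}
\item[(i)] If $\sigma$ and $\tilde\sigma$ are bounded away from zero, then the errors have a normal or a Student's $t$-distribution.
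\item[(ii)] If $d=1$, and $\sigma^\delta$ and $\tilde\sigma^\delta$ are convex for some $\delta>0$, then $z_t$ is a Gaussian autoregression or a Student's $t$ autoregression of some order $n$ with $p_0\le n\le p$.
\end{itemize}
\end{theorem}

Neither the condition $\varphi_p\neq0$ in Theorem~\ref{th1} nor the convexity in Theorem~\ref{th2}(ii) can be dropped, as the following construction shows.

\begin{proposition}\label{pr}
Let $p\ge2$, let $\bphi\neq0$ satisfy Assumption~\ref{as}(a) with $\varphi_p=0$, and let $\lambda>0$. Take a Gaussian autoregression or a Student's $t$ autoregression of order $p$, keep its error distribution, and multiply $\sigma^2$ by
\[
\frac{1+\lambda Q_{p-1}(z_{t-p+1},\dots,z_{t-1})}{1+\lambda Q_p(z_{t-p},\dots,z_{t-1})}.
\]
The resulting equation has a stationary, time-reversible solution.
\end{proposition}

Apart from the choice $\lambda=b$ in (\ref{stud}), the new volatility is a bounded, nonconstant function of $z_{t-p}$. The process is then neither a Gaussian nor a Student's $t$ autoregression.

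\section{Building models from reversible regimes}\label{s4}

Given $M$ stationary autoregressions of order $p$, let $f_{m,p}$ be the stationary density of $p$ consecutive values of the $m$th one. The construction of Kalliovirta et al.\ (2015) draws $y_t$ from the $m$th autoregression with probability
\begin{equation}\label{weights}
\alpha_{m,t}=\frac{\alpha_mf_{m,p}(y_{t-p},\dots,y_{t-1})}{\sum_{n=1}^M\alpha_nf_{n,p}(y_{t-p},\dots,y_{t-1})}.
\end{equation}
Finite variance means $\nu>2$ in (\ref{stud}), so Theorem~\ref{th1} gives the following.

\begin{corollary}
Suppose that each regime of a mixture with weights (\ref{weights}) is a time-reversible process (\ref{model}) with finite variance, and satisfies Assumption~\ref{as}, $\varphi_p\neq0$, and $d=1$. Then the mixture is a G-StMAR model.
\end{corollary}

A regime is time-reversible as soon as its density $f_{p+1}$ is unchanged when the arguments are reversed. This is the case for elliptical densities with a constant location vector and a Toeplitz scatter matrix. It is also the case for their skewed versions with a constant skewness vector. Under the conditions of the corollary, none of these families yields a new regime of the form (\ref{model}). On the other hand, the seasonal processes of Theorem~\ref{th1} and the processes of Proposition~\ref{pr} have stationary densities that are explicit up to a normalizing constant, so they can be used in (\ref{weights}).

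The most familiar heteroskedastic autoregression, that of Engle (1982), is excluded for every error density allowed here.

\begin{corollary}
Let $z_t$ satisfy (\ref{model}) and Assumption~\ref{as} with $\bphi\ne0$ and $d=1$. Write $\eta_t=z_t-\varphi_0-\sum_{i=1}^{p_0}\varphi_iz_{t-i}$, and suppose that $\sigma^2=\omega+\sum_{l=1}^n\beta_l\eta_{t-l}^2$ with $\omega>0$, $\beta_l\ge0$, and $\beta_n>0$. Then $z_t$ is not time-reversible.
\end{corollary}

Indeed, $\sigma^2$ is convex and its most distant lag is $p=p_0+n$. By Theorem~\ref{th2}(ii), reversibility would make its quadratic part positive definite on $\R^p$. That part has rank at most $n<p$.

\section{Conclusions}\label{s5}

Under Assumption~\ref{as}, we classified the time-reversible and the bidirectional autoregressions whose most distant lag appears in the mean. Outside the seasonal case, they are the two kinds of regimes of the G-StMAR model. For all other nonseasonal processes in this class, the law of the process identifies the direction of time: the forward equation (\ref{model}) holds and no backward equation (\ref{back}) does. The characterization of the two kinds extends to convex volatilities of any finite memory.

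We have not classified the nonconvex volatilities with $\varphi_p=0$. The results also do not cover a constant mean, infinite memory as in GARCH models, or error densities that vanish or have kinks.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Arnold, B. C., E. Castillo, and J. M. Sarabia (1999). \emph{Conditional Specification of Statistical Models}. Springer.

Bauer, S., B. Sch\"olkopf, and J. Peters (2016). The arrow of time in multivariate time series. arXiv:1603.00784.

Beukers, F. and G. Heckman (1989). Monodromy for the hypergeometric function ${}_nF_{n-1}$. \emph{Inventiones Mathematicae} 95, 325--354.

Breidt, F. J. and R. A. Davis (1992). Time-reversibility, identifiability and independence of innovations for stationary time series. \emph{Journal of Time Series Analysis} 13, 377--390.

Chan, K.-S., L.-H. Ho, and H. Tong (2006). A note on time-reversibility of multivariate linear processes. \emph{Biometrika} 93, 221--227.

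Chicheportiche, R. and J.-P. Bouchaud (2012). The fine-structure of volatility feedback I: multi-scale self-reflexivity. arXiv:1206.2153.

Darolles, S., C. Gouri\'eroux, and J. Jasiak (2006). Structural Laplace transform and compound autoregressive models. \emph{Journal of Time Series Analysis} 27, 477--503.

Engle, R. F. (1982). Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. \emph{Econometrica} 50, 987--1007.

Gelman, A. and X.-L. Meng (1991). A note on bivariate distributions that are conditionally normal. \emph{The American Statistician} 45, 125--126.

Hallin, M., C. Lef\`evre, and M. L. Puri (1988). On time-reversibility and the uniqueness of moving average representations for non-Gaussian stationary time series. \emph{Biometrika} 75, 170--171.

Hayman, W. K. (1964). \emph{Meromorphic Functions}. Clarendon Press.

Immer, A., C. Schultheiss, J. E. Vogt, B. Sch\"olkopf, P. B\"uhlmann, and A. Marx (2023). On the identifiability and estimation of causal location-scale noise models. \emph{ICML}; arXiv:2210.09054.

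Kalliovirta, L., M. Meitz, and P. Saikkonen (2015). A Gaussian mixture autoregressive model for univariate time series. \emph{Journal of Time Series Analysis} 36, 247--266.

Khemakhem, I., R. Monti, R. Leech, and A. Hyv\"arinen (2021). Causal autoregressive flows. \emph{AISTATS}.

Meitz, M., D. Preve, and P. Saikkonen (2018). A mixture autoregressive model based on Student's $t$-distribution. arXiv:1805.04010.

Narumi, S. (1923). On the general forms of bivariate frequency distributions which are mathematically possible when regression and variation are subjected to limiting conditions. \emph{Biometrika} 15, 77--88 and 209--221.

Peters, J., D. Janzing, A. Gretton, and B. Sch\"olkopf (2009). Detecting the direction of causal time series. \emph{ICML}.

Rockafellar, R. T. (1970). \emph{Convex Analysis}. Princeton University Press.

Spanos, A. (1994). On modeling heteroskedasticity: the Student's $t$ and elliptical linear regression models. \emph{Econometric Theory} 10, 286--315.

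Strobl, E. V. and T. A. Lasko (2023). Identifying patient-specific root causes with the heteroscedastic noise model. \emph{Journal of Computational Science} 72.

Virolainen, S. (2020). A mixture autoregressive model based on Gaussian and Student's $t$-distributions. arXiv:2003.05221.

Weiss, G. (1975). Time-reversibility of linear stochastic processes. \emph{Journal of Applied Probability} 12, 831--836.

Zhang, K. and A. Hyv\"arinen (2009). On the identifiability of the post-nonlinear causal model. \emph{UAI}; arXiv:1205.2599.

Zumbach, G. (2009). Time reversal invariance in finance. \emph{Quantitative Finance} 9, 505--515.
\par\endgroup

\appendix

\section{Properties of bivariate densities with rescaled conditionals}

Fix $|\rho|<1$ and write
\[
\xi=y-\rho x,\qquad \zeta=x-\rho y,\qquad \mathcal Q=x^2-2\rho xy+y^2 .
\]
Let $g,h$ satisfy Assumption~\ref{as}(b), and let $s,r:\R\to(0,\infty)$ satisfy Assumption~\ref{as}(c). In this appendix, $f$ is a probability density on $\R^2$ with marginals $\pi_1,\pi_2$ such that
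\begin{equation}\label{biv}
f(x,y)=\frac{\pi_1(x)}{s(x)}\,g\Big(\frac{\xi}{s(x)}\Big)=\frac{\pi_2(y)}{r(y)}\,h\Big(\frac{\zeta}{r(y)}\Big)\quad\text{a.e.}
\end{equation}
Put $S=1/s$, $R=1/r$, $u=S(x)\xi$, $v=R(y)\zeta$, $G=\log g$, and $H=\log h$. The functions
\[
\Lambda(u)=uG'(u),\qquad M(v)=vH'(v)
\]
vanish at zero. They are not constant, because $g$ and $h$ are integrable.

\begin{lemma}\label{l1}
After changes on null sets, $L=\log f$ satisfies
\begin{equation}\label{L}
L(x,y)=G(u)+\ell_1(x)=H(v)+\ell_2(y)
\end{equation}
everywhere, with $S,R,\ell_1,\ell_2$ twice continuously differentiable. These four functions are real analytic if $G$ and $H$ are.
\end{lemma}

\noindent\textbf{Proof.} Since $g,h>0$, (\ref{biv}) shows that $\pi_1,\pi_2>0$ a.e. So (\ref{L}) holds a.e.\ with finite $\ell_1,\ell_2$. The function $L_2=H(v)+\ell_2(y)$ is continuous in $x$. Call $x$ regular if $G(u)+\ell_1(x)=L_2(x,y)$ for a.e.\ $y$. Almost every $x$ is regular.

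Let regular points $x_n$ tend to any $x$. Every subsequence has a further subsequence along which $S(x_n)\to\lambda\in(0,\infty)$. Along it, $\ell_1(x_n)$ has a finite limit $\ell$, and $L_2(x,y)=G(\lambda\xi)+\ell$ for a.e.\ $y$. This determines $(\lambda,\ell)$: if $G(\lambda\,\cdot)-G(\lambda'\,\cdot)$ is constant, the constant is zero, and integrating $g$ gives $\lambda=\lambda'$. Redefine $(S,\ell_1)$ as $(\lambda,\ell)$ at the irregular points. Now all points are regular and $\log S$ is still locally bounded, so the same argument shows that $S$ and $\ell_1$ are continuous. After treating $(R,\ell_2)$ likewise, (\ref{L}) holds everywhere by continuity.

Given $x_0$, choose $y_1,y_2$ so that $\Lambda$ has different values at the two points $S(x_0)(y_j-\rho x_0)$. The equation
\[
G(\lambda(y_1-\rho x))-G(\lambda(y_2-\rho x))=L_2(x,y_1)-L_2(x,y_2)
\]
is solved by $\lambda=S(x)$. It is as smooth in $(\lambda,x)$ as $G$ and $H$, and its $\lambda$-derivative at $(S(x_0),x_0)$ is not zero. The implicit function theorem gives the claim for $S$, and (\ref{L}) gives it for $\ell_1$. The argument for $R$ and $\ell_2$ is symmetric. $\blacksquare$

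\begin{lemma}\label{l2}
If $\rho\ne0$, then $f$ is proportional to $e^{-\lambda\mathcal Q}$ or to $(1+\lambda\mathcal Q)^{-k}$, where $\lambda>0$ and $k>1$.
\end{lemma}

\noindent\textbf{Proof.} Put $A=-S'/S$, $a=\ell_1'$, $C=-R'/R$, $c=\ell_2'$, and
\[
P=\rho+A(x)\xi,\qquad K=\rho+C(y)\zeta,\qquad W=1-PK .
\]
Differentiating (\ref{L}) gives $L_y=SG'(u)$, $L_x=RH'(v)$, and
\begin{equation}\label{pde}
L_x+PL_y=a(x),\qquad L_y+KL_x=c(y).
\end{equation}
Consequently
\begin{equation}\label{sol}
WL_x=a-Pc,\qquad WL_y=c-Ka .
\end{equation}
Note that $W(0,0)=1-\rho^2\neq0$, $\xi L_y=\Lambda(u)$, and $\zeta L_x=M(v)$.

\medskip\noindent\textbf{Step 1: $G$ and $H$ are real analytic.}
Suppose first that $W=0$ on an open rectangle $I_1\times I_2$. Then $1/P=K$ is affine in $x$ there. So for $x=\theta x_1+(1-\theta)x_2$, with $x_1,x_2\in I_1$ and $0<\theta<1$,
\[
\frac1{P(x,y)}=\frac{\theta}{P(x_1,y)}+\frac{1-\theta}{P(x_2,y)}
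\]
as rational functions of $y$. If the affine functions $P(x_1,\cdot)$ and $P(x_2,\cdot)$ were not proportional, the right side would have two poles, or one pole and a nonzero limit at infinity. The left side allows neither. Hence $P=m(y)/n(x)$ with $m,n$ affine. The identities $P(x,\rho x)=\rho=K(\rho y,y)$ give $m(\rho x)=\rho n(x)$ and $n(\rho y)=\rho m(y)$. Thus $m(0)=0$ and $P=y/x$. By (\ref{sol}), $xa(x)=yc(y)$ is constant on the rectangle. We have shown:
\begin{equation}\label{rect}
\text{if $W=0$ on $I_1\times I_2$, then $xA(x)=1$ on $I_1$, and $C,c$ are analytic on $I_2$.}
\end{equation}

Next, we show that the open set $\mathcal Y$ on which $C$ and $c$ are analytic is dense. Differentiate the first equation of (\ref{sol}) in $y$ and the second in $x$, and subtract:
\begin{equation}\label{ode}
P\,\{c'-M(v)C'\}=(AK-\rho PC)L_x+W_xL_y-Ac+Ca+Ka' .
\end{equation}
Fix $x$. Where $W\neq0$, (\ref{sol}) makes $M(v)$ and the right side rational functions of $(y,C,c)$ with denominator $W$. Above any given $y$-interval there is a rectangle on which $M'(v)\neq0$. If $PW\ne0$ at a point $(x_1,y_0)$ of this rectangle, then also $PW\neq0$ at a nearby point $(x_2,y_0)$, where $M(v)$ has a different value. The two equations (\ref{ode}) can then be solved for $(C',c')$ near $y_0$. This is an analytic system of differential equations, so $y_0\in\mathcal Y$. Otherwise $PW=0$ on the rectangle. As $P$ does not vanish identically there, $W=0$ on a smaller rectangle and (\ref{rect}) applies. So $\mathcal Y$ is dense.

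Now fix $u_0\in\R$. Let $I_0$ be the component of $\{x:xA(x)\ne1\}$ that contains $0$, and let $\eta(x)=\rho x+u_0s(x)$. Suppose that $\eta$ equals a constant $y_1$ on $I_0$. Then $u_0\neq0$, $y_1\ne0$, and $s=(y_1-\rho x)/u_0$ on $I_0$. Since $s>0$, the interval $I_0$ has a finite endpoint. There $1=xA(x)=-\rho x/(y_1-\rho x)$, which contradicts $y_1\neq0$. So $\eta$ is not constant on $I_0$, and it maps some interval $I_1\subset I_0$ into an interval $I_2\subset\mathcal Y$. By (\ref{rect}), there is $x\in I_1$ for which $W(x,\cdot)$ is not identically zero on $I_2$. By (\ref{sol}), $L_y(x,\cdot)$ is a continuous quotient of analytic functions on $I_2$, hence analytic. As $\eta(x)\in I_2$, the function $G$ is analytic at $u_0$. By symmetry $H$ is analytic, and by Lemma~\ref{l1} so are all the functions above.

\medskip\noindent\textbf{Step 2: the Gaussian case, and continuation to $\mathbb C$.}
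If $s$ and $r$ are both constant, (\ref{sol}) shows that $L_{xy}=-\rho S^2G''(u)$ depends on $x$ only. So $G''$ is constant, and so is $H''$. As $g$ and $h$ are centred, $L_y$ and $L_x$ are constant multiples of $\xi$ and $\zeta$. The two constants agree, because the mixed derivatives do. Hence $f\propto e^{-\lambda\mathcal Q}$. By symmetry, we may assume from now on that $s$ is not constant.

Every interval contains $x_1,x_2$ at which $M(R(0)x)$ has different values. Write the second equation of (\ref{pde}) as
\begin{equation}\label{lin}
L_y+\rho L_x+C(y)\,\zeta L_x=c(y),
\end{equation}
evaluate it at $x_1$ and $x_2$, and substitute $L_x=a-PL_y$. Solving the two equations expresses $C(y)$ and $c(y)$ rationally in $y$ and $G'(S(x_j)(y-\rho x_j))$, $j=1,2$. In the same way, $A$ and $a$ are rational in $x$ and two affine reparametrizations of $H'$.

Choose $x_1,x_2$ as above and $x_3$ such that $S(x_3)>\max\{S(x_1),S(x_2)\}$ and $W(x_3,0)\neq0$. The second equation of (\ref{sol}) at $x_3$ then reads
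\[
G'(u)=\mathcal R\big(u,G'(\tau_1u),G'(\tau_2u)\big).
\]
Here $\mathcal R$ is rational, its denominator does not vanish identically under the substitution, and $\tau_1,\tau_2$ are real affine maps with slopes in $(0,\theta]$ for some $\theta<1$. We continue $G'$ as is customary for Poincar\'e's functional equations. A compact interval containing both fixed points is mapped into itself by $\tau_1$ and $\tau_2$. The function $G'$ is holomorphic in some complex $\delta$-neighbourhood of this interval. Whenever it is meromorphic in the $\delta$-neighbourhood, the equation continues it to the $\delta/\theta$-neighbourhood. Hence $G'$, $C$, and $c$ are meromorphic on $\mathbb C$.

\medskip\noindent\textbf{Step 3: $G'$ has order zero.}
Choose a real $x_0$ with $S'(x_0)\neq0$ and $W(x_0,0)\neq0$. Let $\Delta$ be a small closed complex disc about $x_0$, near which $S,A,a$ are holomorphic. For every $w\in\mathbb C$, (\ref{sol}) gives
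\[
W\cdot\{\Lambda(S(x)\xi)-w\}=\xi(c-Ka)-wW\quad\text{on }\Delta\times\mathbb C .
\]
For fixed $y$, the right side lies in the span of the functions $x^j$, $x^jA(x)$, $x^ja(x)$ with $0\le j\le2$. By compactness of the unit sphere of this span and Hurwitz's theorem, its nonzero members have at most $N_0$ zeros in $\Delta$, for some $N_0$.

As $|y|\to\infty$, $S(x)\xi/y\to S(x)$ uniformly on $\Delta$. By Rouch\'e's theorem, there is a disc $D$ about $S(x_0)$ such that the image of $\Delta$ under $x\mapsto S(x)\xi$ contains $yD$ for all large $|y|$. Outside a discrete set of $y$, the values $C(y),c(y)$ are finite and $W(x_0,y)\ne0$. For such large $y$, the function $\Lambda$ therefore takes the value $w$ at no more than $N_0$ points of $yD$. Each annulus $2^j\le|u|\le2^{j+1}$ with large $j$ is covered by a bounded number of these discs. So $\Lambda$ takes each value at $O(\log t)$ points of $\{|u|\le t\}$.

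For all but countably many $w$, these points are simple. By Borel's theorem, a meromorphic function has order zero if its $w$-points have exponent of convergence zero for three values of $w$. Moreover, the meromorphic functions of order zero form a field that is closed under differentiation and affine substitutions (for both facts, see Hayman, 1964, Chapters 1--3). Hence $G'$ has order zero, and so do $C$ and $c$ by Step 2. So does $H'$: by symmetry if $r$ is not constant, and because $RH'(R\zeta)=(c-L_y)/\rho$ if $r$ is constant. By Step 2, $A$ and $a$ have order zero too.

\medskip\noindent\textbf{Step 4: $L_x$ and $L_y$ are rational.}
Choose $j\ge1$ with $G^{(j)}(0)\ne0$. For $x$ near zero,
\[
G^{(j)}(0)S(x)^j=\partial_y^{\,j-1}\{(c-Ka)/W\}\big|_{y=\rho x}.
\]
So $S^j$ is a nonconstant meromorphic function of order zero. It cannot be the exponential of an entire function, and therefore has a zero or a pole $x_0\in\mathbb C$. There $A$ has a simple pole, with residue $\lambda\ne0$ say. Put $y_0=\rho x_0$.

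By (\ref{sol}), $L_y=\sum_{n\ge n_0}\psi_n(y)(x-x_0)^n$ with $\psi_n$ meromorphic on $\mathbb C$. Also
\[
P=\lambda\,\frac{y-y_0}{x-x_0}+\sum_{l\ge0}P_l(y)(x-x_0)^l
\]
with $P_l$ affine. The first equation of (\ref{pde}) gives $L_{xy}=-\partial_y(PL_y)$, that is,
\[
n\psi_n+\lambda\{(y-y_0)\psi_n\}'=-\sum_{l\ge0}(P_l\psi_{n-1-l})' ,
\]
where the sum is finite. The left side multiplies the coefficient of $(y-y_0)^i$ in $\psi_n$ by $n+\lambda(i+1)$, which vanishes for at most one $i$. By induction on $n$, every $\psi_n$ is a Laurent polynomial in $y-y_0$.

Hence $L_y$, $L_x=a-PL_y$, and $\zeta L_x$ have expansions in $x-x_0$ whose coefficients are rational in $y$. Since $\zeta L_x=M(v)$ depends on $x$, one of its coefficients with $n\neq0$ is not zero. Comparing this coefficient in (\ref{lin}) shows that $C$ is rational. The coefficient with $n=0$ then shows that $c$ is rational. By (\ref{sol}) at $x=0$, $G'$ is rational. As at the end of Step 3, so are $H'$, $A$, and $a$. By (\ref{sol}), $L_x$ and $L_y$ are rational in $(x,y)$.

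\medskip\noindent\textbf{Step 5: $G'$ vanishes at infinity.}
Otherwise $G'(u)\sim n\gamma u^{n-1}$ with $n\ge1$ and $\gamma\ne0$. The expansion of $L_x=a-PL_y$ at $y=\infty$ then begins with $\chi(x)y^n$, where $\chi=\gamma(S^n)'\not\equiv0$. By (\ref{pde}),
\[
\partial_yL_x+\partial_x(KL_x)=0,\qquad K=C(y)x+\rho\{1-yC(y)\}.
\]
Suppose that $yC(y)$ does not tend to $1$. Then the second term of $K$ stays away from zero and dominates the first, and the leading order gives $\chi'=0$. So $S^n$ is affine and nonconstant, although it is positive on $\R$. Suppose instead that $yC(y)\to1$. Then $yK\to x+\delta$ with $\delta$ real, and the leading order gives $n\chi+\{(x+\delta)\chi\}'=0$. So $\chi\propto(x+\delta)^{-n-1}$ has a real pole. Both cases are impossible.

\medskip\noindent\textbf{Step 6: the poles of $L_{xy}$ form a conic.}
Let $u_1,\dots,u_N$ and $v_1,\dots,v_{N'}$ be the distinct poles of $G'$ and $H'$. They are not real and come in conjugate pairs. By Step 5, $N\ge2$. For real $x$, the poles of $L_{xy}=-\partial_y(PL_y)$ in $y$ are exactly the points $\rho x+u_js(x)$, since $P=\rho+u_js'(x)\neq0$ there. Likewise, for real $y$, its poles in $x$ are exactly the points $\rho y+v_jr(y)$.

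Let $F(x,y)$ be the product of the distinct irreducible factors of the reduced denominator of $L_{xy}$. For all but finitely many values of one variable, the roots of $F$ in the other are simple and are exactly these poles. As $v_j$ is not real, $|\rho y+v_jr(y)|\to\infty$ when $y\to+\infty$. But $y^{-N}F(\cdot,y)$ tends to the leading coefficient of $F$ in $y$. By Hurwitz's theorem this coefficient has no root, so it is constant. The same holds with the variables exchanged. After normalization,
\begin{equation}\label{F}
F=\prod_{j=1}^N\{\xi-u_js(x)\}=\lambda\prod_{j=1}^{N'}\{\zeta-v_jr(y)\}
\end{equation}
with a constant $\lambda\neq0$. As $F$ depends on $x$, we have $N'\ge2$.

Expand the first product as $\xi^N+\sum_{l=1}^NU_l(x)\xi^{N-l}$. Each $U_l$ is a polynomial and a constant multiple of $s^l$. The polynomial $U=U_N$ is nonconstant and has no real root, and $U_l^N$ is a constant multiple of $U^l$. Let $x_0$ be a root of $U$ and let $y_0=\rho x_0$. All the $U_l$ vanish at $x_0$, so
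\[
F(x_0,y)=(y-y_0)^N,\qquad F_x(x_0,y_0)=U'(x_0).
\]
The multiple root shows that $r$ is not constant, since otherwise the second product in (\ref{F}) would have simple roots in $y$ for every complex $x$.

The second product also shows that $r^{N'}$ is a polynomial. Continuing $r$ along a path to $y_0$, we get $F(x,y_0)=\lambda\prod_j(x-\rho y_0-v_jr_0)$ for some $r_0\in\mathbb C$. This polynomial vanishes at $x_0$, and $x_0\ne\rho y_0$ because $x_0\neq0$. So $r_0\ne0$, the roots are simple, and $U'(x_0)\neq0$. For $0<l<N$, the polynomial $U^l$ thus has a zero of order $l$ and is not an $N$th power. Hence $U_l=0$. Since $r$ is not constant, the symmetric argument applies as well, and
\[
F=\xi^N+U(x)=\lambda\zeta^{N'}+V(y)
\]
for a polynomial $V$. The mixed derivative gives $N(N-1)\xi^{N-2}=\lambda N'(N'-1)\zeta^{N'-2}$. So $N=N'=2$ and $\lambda=1$. It follows that
\[
F=\mathcal Q+\omega,\qquad U=\omega+(1-\rho^2)x^2,\qquad V=\omega+(1-\rho^2)y^2,
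\]
where $\omega>0$ because $F$ is real and has no real zero.

\medskip\noindent\textbf{Step 7: conclusion.}
We have $U=\epsilon s^2$ for a constant $\epsilon>0$, and $u^2+\epsilon=F/s^2$. Continuation around a root of $U$ changes the sign of $s$ and leaves the rational function $L_y=G'(\xi/s)/s$ unchanged. So $G'$ is odd. By Steps 5 and 6, it is a linear combination of the functions $u(u^2+\epsilon)^{-j}$, $j\ge1$. The same reasoning applies to $H'$. Therefore
\[
L_y=\xi\sum_{j=1}^n\gamma_jU^{j-1}F^{-j},\qquad L_x=\zeta\sum_{j=1}^{n'}\gamma_j'V^{j-1}F^{-j},
\]
with $\gamma_n\gamma'_{n'}\neq0$. The polynomial $F$ is irreducible, $F_x=2\zeta$, and $F_y=2\xi$. Comparing the highest powers of $1/F$ in $\partial_xL_y=\partial_yL_x$ shows that $n=n'$ and that $F$ divides $\gamma_nU^{n-1}-\gamma_n'V^{n-1}$. If $n\ge2$, this polynomial is a product of quadratics without an $xy$ term, whereas $F$ has one. So $n=1$ and $\gamma_1=\gamma_1'$. Thus $f\propto F^{-k}$, and integrability gives $k>1$. $\blacksquare$

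\medskip
For $\rho=0$, taking logarithms of $|x|$ and $|y|$ turns (\ref{biv}) into an additive noise problem of the kind solved by Zhang and Hyv\"arinen (2009). We give a direct proof under our assumptions. Call $\Psi$ a \emph{profile} if $\Psi(t)=e^{-\theta t}$ or $\Psi(t)=(1+\theta t)^{-k}$, with $\theta,k>0$.

\begin{lemma}\label{l3}
Let $\rho=0$ and let $s$ not be a.e.\ constant. Then $r$ is not a.e.\ constant, and $g(u)\propto\Psi(|u|^\kappa)$ and $h(v)\propto\tilde\Psi(|v|^{\kappa'})$ for profiles $\Psi,\tilde\Psi$ and exponents $\kappa,\kappa'\ge2$. If the continuous versions of $s$ and $r$ are both unbounded, then
\[
f\propto(1+\theta'|x|^{\kappa'}+\theta|y|^\kappa)^{-k}\quad\text{with }\theta,\theta',k>0 .
\]
\end{lemma}

\noindent\textbf{Proof.} Rescale $g$ and $h$ so that $S(0)=R(0)=1$. Evaluating (\ref{L}) on the two axes eliminates $\ell_1$ and $\ell_2$, and gives
\begin{equation}\label{zero}
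G(yS(x))-G(y)=H(xR(y))-H(x).
\end{equation}
If $R\equiv1$, then $S\equiv1$. So the ranges of both $S$ and $R$ are nondegenerate intervals containing $1$. For a function $\phi$, write $\dot\phi(t)=t\phi'(t)$, and put $\alpha=\dot S/S$ and $\beta=\dot R/R$. Differentiating (\ref{zero}) gives
\begin{equation}\label{two}
\Lambda(u)=\Lambda(y)+\beta(y)M(v),\qquad M(v)=M(x)+\alpha(x)\Lambda(u).
\end{equation}
Apply $x\partial_x$ to the first equation to get $\alpha\dot\Lambda(u)=\beta\dot M(v)$. Then apply $\alpha y\partial_y$ to the first equation and $\beta x\partial_x$ to the second. Together these give
\begin{equation}\label{three}
\alpha(x)\{\dot\Lambda(y)+\dot\beta(y)M(v)\}=\beta(y)\{\dot M(x)+\dot\alpha(x)\Lambda(u)\}.
\end{equation}

If $\alpha(x)=0$, then $M(xR(y))=M(x)$ for all $y$, and so $\dot M(x)=0$. Since $M$ is not constant, there are $x_1,x_2$ with $\alpha(x_j)\ne0$ and $M(x_1)\neq M(x_2)$. For fixed $x$, (\ref{two}) makes $M(v)$ and $\Lambda(u)$ analytic functions of $(\Lambda(y),\beta(y))$ near $(0,0)$, and $M(v)=M(x)$ at that point. So (\ref{three}) at $x_1$ and $x_2$ yields an autonomous system in the variable $\log|y|$,
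\[
\dot\Lambda=\beta\,V_1(\Lambda,\beta),\qquad \dot\beta=\beta\,V_2(\Lambda,\beta),
\]
with $V_1,V_2$ analytic. It holds whenever $(\Lambda,\beta)$ is near $(0,0)$.

Let $y_0$ be a point of the closure of $\{\beta\neq0\}$ nearest to zero. After reflecting $y$ if necessary, $y_0\ge0$ and $\beta$ has nonzero values arbitrarily close to the right of $y_0$. We have $\beta(y_0)=0$ and $R(y_0)=1$. By (\ref{zero}), $G(y_0S(x))=G(y_0)$ for all $x$, so $\Lambda(y_0)=0$. All points with $\beta=0$ are equilibria of the system. Uniqueness of solutions therefore shows that $y_0=0$ and that $\beta\ne0$ on some interval $(0,\delta)$.

As $y\downarrow0$, $\dot\beta/\beta\to\kappa:=V_2(0,0)$, and $\kappa\ge1$ because $\beta=O(y)$. From $d\Lambda/d\beta=V_1/V_2$, we see that $\Lambda$ is an analytic function of $\beta$. Separating variables in the equation for $\beta$ then shows that $\beta$ is an analytic function of $t=y^\kappa$ with a simple zero at $t=0$. Hence
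\[
\log R(y)=r_1t+r_2t^2+O(t^3),\qquad G(y)=G(0)+g_1t+g_2t^2+O(t^3),
\]
with $r_1\neq0$. Expanding (\ref{zero}) to second order in $t$ gives, for every $x\in\R$,
\begin{equation}\label{exp}
r_1M(x)=g_1\{S(x)^\kappa-1\},\qquad r_2M(x)+\tfrac12r_1^2\dot M(x)=g_2\{S(x)^{2\kappa}-1\}.
\end{equation}
So $g_1\neq0$, and $\dot M$ is a polynomial in $M$ of degree at most two without a constant term.

By symmetry, $\dot\Lambda=b_1\Lambda+b_2\Lambda^2$ on all of $\R$, and the behaviour as $y\downarrow0$ gives $b_1=\kappa$. Solving this equation on the two half-lines shows that $g(u)/g(0)$ equals $e^{-\theta_\pm|u|^\kappa}$ if $b_2=0$, and $(1+\theta_\pm|u|^\kappa)^{-1/b_2}$ otherwise. As $g$ is a positive continuous density, $\theta_\pm>0$ and $b_2\ge0$. Centring gives $\theta_+=\theta_-$, and smoothness gives $\kappa\ge2$. The same holds for $h$.

Suppose finally that $s$ and $r$ are unbounded. By (\ref{exp}), $S^\kappa-1$ is proportional to $M$, and $S$ is positive with infimum zero. This is impossible if $\tilde\Psi$ is exponential. So $\tilde\Psi(t)=(1+\theta't)^{-k'}$ and $S^\kappa=1/(1+\theta'|x|^{\kappa'})$. Likewise $\Psi(t)=(1+\theta t)^{-k}$ and $R^{\kappa'}=1/(1+\theta|y|^\kappa)$. Substitution in (\ref{zero}) gives $k=k'$. The formula for $f$ follows, since $L-G(yS(x))-H(x)$ is constant. $\blacksquare$

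\section{Proofs}

We subtract $\mu$ from the process, so that $\varphi_0=\mu=0$. Write a block of $p+1$ observations as $(w_0,\bw,w_p)$, where $\bw=(w_1,\dots,w_{p-1})$ is empty if $p=1$. Put $\rho=\varphi_p\in(-1,1)$, $\psi_i=(\varphi_i+\rho\varphi_{p-i})/(1-\rho^2)$, and
\[
X=w_0-\sum_{i=1}^{p-1}\psi_iw_i,\qquad Y=w_p-\sum_{i=1}^{p-1}\psi_iw_{p-i}.
\]
Then $\xi=Y-\rho X$ and $\zeta=X-\rho Y$ are the residuals in (\ref{model}) and (\ref{back}). In the Gaussian autoregression that defines $Q_n$, the Durbin--Levinson recursion shows that $X$ and $Y$ are the errors of the best predictions from $\bw$, with variance $1/(1-\rho^2)$. Hence
\begin{equation}\label{QQ}
Q_p(w_0,\bw)=Q_{p-1}(\bw)+(1-\rho^2)X^2,\qquad Q_p(\bw,w_p)=Q_{p-1}(\bw)+(1-\rho^2)Y^2 .
\end{equation}

Since $g>0$, the densities $f_n$ exist and are positive a.e., and (\ref{model}) has at most one stationary law. If $z_t$ is bidirectional, Fubini's theorem shows that for a.e.\ $\bw$ the conditional density of $(X,Y)$ satisfies (\ref{biv}). Here $s(X)=\sigma(w_0,\bw)$ and $r(Y)=\tilde\sigma(\bw,w_p)$. We also use the fact that the time reversal of a stationary Markov chain of order $p$ is a Markov chain of order $p$.

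\subsection{Proof of Theorem \ref{th1}}

\textbf{Sufficiency.} Assume (G) or (St). Give $(w_0,\bw)$ the density stated in the theorem, and generate $w_p$ by (\ref{model}). The two blocks $(w_0,\bw)$ and $(\bw,w_p)$ have $d-1$ seasonal forms in common, with labels shifted by one. These depend only on $\bw$, and so does $B_0=B_0(w_0,\bw)$. The remaining form of the first block plus $\xi^2$ equals the remaining form of the second block plus $\zeta^2$, since both sums are the Gaussian quadratic form of $(w_0,w_d,\dots,w_p)$. As $b_{I+1}=b_I$, we obtain
\[
B^+:=B(w_0,\bw)+B_0\xi^2=B(\bw,w_p)+B_0\zeta^2 .
\]
The density of the whole block is proportional to
\begin{equation}\label{fplus}
B_0^{1/2}e^{-B^+/2}\qquad\text{or}\qquad B_0^{1/2}(B^+)^{-(m+1)/2}.
\end{equation}
Integrating out $w_0$ returns the stated density for $(\bw,w_p)$, which is therefore the stationary one. Given $(\bw,w_p)$, the residual $\zeta$ is a standard normal or $t$ variable times a continuous positive scale. So $z_t$ is bidirectional.

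Reversing a block of length $p$ sends $q_j$ to $q_{-1-j}$. If $z_t$ is reversible, $f_p$ is invariant under this operation, and so $b_{-I}=b_I$. Conversely, reversing a block of length $p+1$ sends season $j$ to season $-j$. So $b_{-I}=b_I$ makes (\ref{fplus}) invariant, and $z_t$ is reversible.

\medskip\noindent\textbf{Necessity, Step 1: two symmetries of the stationary density.}
By Lemma~\ref{l2}, for a.e.\ $\bw$ the conditional density of $(X,Y)$ is proportional to $e^{-\lambda\mathcal Q}$ or $(1+\lambda\mathcal Q)^{-k}$. The constant $\lambda$ may depend on $\bw$. The alternative and the exponent $k$ do not, since $g$ is normal in the first case and $t$ with $m=2k-1$ degrees of freedom in the second. Define $B=-2\log f_p$ in the first case and $B=f_p^{-2/m}$ in the second. We show that $B$ is admissible up to normalization.

Given $\bw$, the variables $X$ and $Y$ have the same law. Integrating out one or the other gives, a.e.,
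\begin{equation}\label{ends}
B(w_0,\bw)=\alpha(\bw)+\beta(\bw)(1-\rho^2)X^2,\qquad B(\bw,w_p)=\alpha(\bw)+\beta(\bw)(1-\rho^2)Y^2 ,
\end{equation}
with the same functions $\alpha$ and $\beta>0$ in both formulas. Since $\mathcal Q=(1-\rho^2)X^2+\xi^2$, the conditional density of $\xi$ given $(w_0,\bw)$ is proportional to
\begin{equation}\label{cond}
e^{-\beta\xi^2/2}\qquad\text{or}\qquad\{B(w_0,\bw)+\beta\xi^2\}^{-(m+1)/2}.
\end{equation}

Define two linear maps of $\R^p$. The map $T$ sends $(w_0,\bw)$ to the block $(\bw,w_p)$ with $Y=X$. The map $J$ acts on $(\bw,w_p)$ by keeping $\bw$ and changing the sign of $Y$. Equip $\R^p$ with the inner product of $Q_p$. By (\ref{QQ}), both maps are orthogonal. By (\ref{ends}), $B$ is a.e.\ invariant under both.

The map $J$ is the reflection along the last coordinate vector, which we scale to unit length and call $e_0$. Put $e_k=T^ke_0$ for $k\in\mathbb Z$. Then $B$ is a.e.\ invariant under the reflection $J_k=T^kJT^{-k}$ along $e_k$. On almost every line parallel to $e_k$, it is a.e.\ a polynomial of degree at most two. Since $T$ shifts the coordinates, $e_0,\dots,e_{p-1}$ is a triangular basis of $\R^p$. Lagrange interpolation in each of the corresponding coordinates, at nodes chosen by Fubini's theorem, shows that $B$ equals a polynomial a.e. We replace $B$ by this polynomial. The invariances and degree bounds then hold everywhere.

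\medskip\noindent\textbf{Step 2: if $\langle e_k,e_l\rangle\ne0$, then $\partial_{e_k}^2B=\partial_{e_l}^2B$.}
This is clear if $e_l=\pm e_k$. Otherwise let $\Pi$ be the plane they span, and restrict $B$ to $\bx+\Pi$ with $\bx\perp\Pi$. The restriction has degree at most two along each of the three distinct directions $e_k$, $e_l$, and $J_ke_l$. Suppose that its total degree is $n\ge3$. Then its leading homogeneous part is divisible by the $(n-2)$th powers of three nonproportional linear forms. So $3(n-2)\le n$, that is, $n=3$.

A cubic tends to $-\infty$ in an open cone. This is impossible in the $t$ case, where $B\ge0$. In the normal case it is impossible for a.e.\ $\bx$, because $e^{-B/2}$ is integrable. So the restriction has degree at most two for a.e.\ $\bx$, and hence for all $\bx$. Its Hessian commutes with $J_k$ and $J_l$, and thus has $e_k$ and $e_l$ as eigenvectors. As these are not orthogonal, the two eigenvalues agree.

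\medskip\noindent\textbf{Step 3: the vectors $e_k$ split according to the seasons.}
The inner product $\langle e_k,e_l\rangle$ depends only on $|k-l|$. It is nonzero for some $k\ne l$, since $\R^p$ has finite dimension. Let $d'=\gcd\{k\ge1:\langle e_0,e_k\rangle\ne0\}$. If $k\not\equiv l\pmod{d'}$, then $e_k\perp e_l$. If $k\equiv l$, then $e_k$ and $e_l$ are joined by a chain of vectors $e_i$ in which neighbours are not orthogonal. The spaces $E_j=\operatorname{span}\{e_k:k\equiv j\}$, $j\in\mathbb Z_{d'}$, therefore form an orthogonal decomposition of $\R^p$. Moreover, $TE_j=E_{j+1}$ and $JE_j=E_j$.

The companion matrix $\Phi$ of the autoregression sends $(w_0,\bw)$ to the block with $Y=\rho X$. Thus
\[
\Phi=\tfrac{1+\rho}{2}\,T+\tfrac{1-\rho}{2}\,JT ,
\]
and $\Phi E_j\subseteq E_{j+1}$. So $\Phi$ is similar to $\omega\Phi$, where $\omega$ is a primitive $d'$th root of unity. Comparing characteristic polynomials gives $\varphi_i=\omega^i\varphi_i$ for $i=1,\dots,p$. Hence $d'$ divides $d$.

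Conversely, $\psi_i=0$ unless $d$ divides $i$. So $T$ permutes the $d$ seasonal coordinate subspaces cyclically. These are mutually orthogonal, and $e_0$ lies in one of them. It follows that $d$ divides $d'$. Thus $d'=d$, and the $E_j$ are exactly the seasonal subspaces.

\medskip\noindent\textbf{Step 4: the form of $B$.}
By Steps 2 and 3, $\partial_{e_k}^2B$ is the same polynomial $N_j$ for all $k\equiv j\pmod d$. It is constant along each such $e_k$, hence along $E_j$. For $\bx\perp E_j$, consider the function
\[
\boldsymbol{v}\mapsto B(\bx+\boldsymbol{v})-\tfrac12N_j(\bx)\|\boldsymbol{v}\|^2,\qquad\boldsymbol{v}\in E_j .
\]
It is affine along each $e_k$ with $k\equiv j$ and invariant under $J_k$. So it is constant along each of these vectors, and hence constant on $E_j$. Therefore $B$ is a function of $(q_0,\dots,q_{d-1})$ that is affine in each argument:
\[
B=\sum_{I\subseteq\mathbb Z_d}b_I\prod_{j\in I}q_j .
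\]
Invariance under $T$ gives $b_{I+1}=b_I$. By (\ref{QQ}) and (\ref{ends}), $\beta=B_0$. So (\ref{cond}) gives the errors and volatilities in (G) and (St).

It remains to check the signs. A polynomial that is affine in each variable and nonnegative on $[0,\infty)^d$ has nonnegative coefficients. To see this, set $q_j=0$ outside $I$ and let the other variables tend to infinity. We apply this to $B_0$, and in the $t$ case also to $B$. With the cyclic symmetry, it gives $b_I\ge0$ for $I\ne\emptyset$, and $b_\emptyset\ge0$ in the $t$ case.

In the normal case, $b_\emptyset$ affects only the normalizing constant and can be replaced by $1$. In the $t$ case, suppose that $b_\emptyset=0$. Choose a minimal set $I$ with $b_I>0$. By symmetry we may assume that $0\in I$. At a point with $q_j=1$ for $j\in I\setminus\{0\}$ and $q_j=0$ otherwise, we have $B=0<B_0$. This contradicts the local lower bound on $\sigma$. So $b_\emptyset>0$, and we divide $B$ by it. In both cases, the local upper bound on $\sigma$ at the origin gives $b_{\{0\}}>0$. Hence $B$ is admissible.

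Finally, let $d=1$. Then $B=1+bQ_p$, and $B^{-m/2}$ is integrable exactly when $\nu=m-p>0$. So (G) is a Gaussian autoregression and (St) is (\ref{stud}) with $n=p$. $\blacksquare$

\subsection{Proof of Theorem \ref{th2}}

If $p>p_0$, then $\rho=0$. If in addition $\sigma(w_0,\bw)$ is a.e.\ a function of $\bw$, then $z_t$ is a Markov chain of order $p-1$. So is its reversal, and hence $\tilde\sigma(\bw,w_p)$ is a.e.\ a function of $\bw$. Fixing the redundant arguments at suitable values lowers $p$ by one and preserves all the hypotheses. We call this \emph{lowering the order}.

\medskip\noindent\textbf{Proof of (i).}
Lower the order as far as possible. If this leads to $p=p_0$, apply Theorem~\ref{th1}. Otherwise Lemma~\ref{l3} applies for a set of $\bw$ of positive measure. So $g(u)\propto\Psi(|u|^\kappa)$ and $h(v)\propto\tilde\Psi(|v|^{\kappa'})$ with $\kappa,\kappa'\ge2$. It suffices to show that $\kappa=\kappa'=2$.

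Consider a block of only $p_0+1$ observations. Define $\rho=\varphi_{p_0}\neq0$ and $X,Y$ as before, with $p_0$ in place of $p$. Given the first $p_0$ observations, $\xi$ is a scale mixture of $g$. Given the last $p_0$, $\zeta$ is a scale mixture of $h$. So for a.e.\ value of the middle observations, the conditional log-density of $(X,Y)$ satisfies, a.e.,
\begin{equation}\label{mix}
L(x,y)=\ell_1(x)+\log\!\int\Psi(\lambda|\xi|^\kappa)\,\mu_x(d\lambda)=\ell_2(y)+\log\!\int\tilde\Psi(\lambda|\zeta|^{\kappa'})\,\tilde\mu_y(d\lambda).
\end{equation}
Because the volatilities are bounded below, $\mu_x$ and $\tilde\mu_y$ are probability measures on a fixed interval $(0,\lambda_0]$.

The two logarithms are locally Lipschitz in $\xi$ and $\zeta$, uniformly in the measures. So both weak partial derivatives of $L$ are locally bounded, and $L$ has a continuous version. By weak compactness, (\ref{mix}) extends to all $(x,y)$, with measures on $[0,\lambda_0]$, $\ell_1(x)=L(x,\rho x)$, and $\ell_2(y)=L(\rho y,y)$. For bounded $\xi$ and $\zeta$, we have uniformly
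\begin{equation}\label{loc}
L=\ell_1(x)-m(x)|\xi|^\kappa+O(|\xi|^{2\kappa})=\ell_2(y)-\tilde m(y)|\zeta|^{\kappa'}+O(|\zeta|^{2\kappa'}).
\end{equation}
Here $m(x)=-\Psi'(0)\int\lambda\,d\mu_x$, and $\tilde m$ is defined likewise. By (\ref{loc}), $m$ and $\tilde m$ are uniform limits of continuous functions, so they are continuous.

We claim that $m(0)>0$. Since $\Psi,\tilde\Psi\le1$, we have $L(x,y)\le L(x,\rho x)$ and $L(x,y)\le L(\rho y,y)$. Iterating these inequalities gives $L\le L(0,0)$. If $m(0)=0$, then $L(0,y)=L(0,0)$ for all $y$, and hence $L(0,y)=L(\rho y,y)$. This makes $\tilde\mu_y$ the point mass at zero for every $y\ne0$, whereas a.e.\ $\tilde\mu_y$ is carried by $(0,\lambda_0]$. So $m(0)>0$, and likewise $\tilde m(0)>0$.

By symmetry, assume that $\kappa\le\kappa'$. Replace $(x,y)$ by $(tx,ty)$ in (\ref{loc}) and let $t\downarrow0$:
\[
t^{-\kappa}\{\ell_1(tx)-\ell_2(ty)\}\longrightarrow m(0)|\xi|^\kappa-\mathbf 1_{\{\kappa=\kappa'\}}\,\tilde m(0)|\zeta|^\kappa .
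\]
The limit is a function of $x$ plus a function of $y$, so its mixed derivative vanishes. As $\rho\neq0$, this means that $m(0)|\xi|^{\kappa-2}=\mathbf 1_{\{\kappa=\kappa'\}}\tilde m(0)|\zeta|^{\kappa-2}$. Since $\xi$ and $\zeta$ vary independently, $\kappa=\kappa'=2$. $\blacksquare$

\medskip\noindent\textbf{Proof of (ii).}
We use induction on $p$. The case $p=p_0$ is Theorem~\ref{th1}. Let $p>p_0$. A finite convex function is continuous, and if it is bounded above on one line, it is constant on every parallel line (Rockafellar, 1970, Sections 8 and 10). So either we can lower the order and use the induction hypothesis, or $\sigma(\cdot,\bw)$ is unbounded for every $\bw$. In the latter case, Lemma~\ref{l3} shows that $\tilde\sigma(\bw,\cdot)$ is nonconstant, and hence unbounded, for a.e.\ $\bw$. By the same lemma, the conditional density of $(X,Y)$ is proportional to
\begin{equation}\label{gt}
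\{1+\theta'(\bw)|X|^{\kappa'}+\theta(\bw)|Y|^\kappa\}^{-k}.
\end{equation}
The constants $\kappa,\kappa',k$ are determined by $g$ and $h$. Up to constant factors, $\theta^{-1/\kappa}$ is the restriction of $\sigma$ to the hyperplane $X=0$, and $(\theta')^{-1/\kappa'}$ is the restriction of $\tilde\sigma$ to $Y=0$.

Given $\bw$ alone, $Y$ and $X$ have densities proportional to
\[
(1+\theta|Y|^\kappa)^{-k+1/\kappa'}\qquad\text{and}\qquad(1+\theta'|X|^{\kappa'})^{-k+1/\kappa}.
\]
Consider the stationary Markov chain of order $p-1$ whose blocks of length $p$ have density $f_p$. By these formulas, it is a bidirectional autoregression with the same coefficients. Its error densities are positive, symmetric, and twice continuously differentiable, and its volatilities have convex $\delta$th powers. Its errors are not normal. By the induction hypothesis, it is a Student's $t$ autoregression (\ref{stud}) of some order $n$ with $p_0\le n\le p-1$. As that process is reversible, $\kappa=\kappa'=2$, $2k=\nu+n+2$, and
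\[
1/\theta=b^{-1}+Q_n(w_{p-n},\dots,w_{p-1}),\qquad 1/\theta'=b^{-1}+Q_n(w_1,\dots,w_n).
\]

By (\ref{gt}) and continuity, $\sigma^2$ is proportional to $(1+\theta'X^2)/\theta$ everywhere. Suppose that $n<p-1$. Then $\theta$ does not involve $w_1$. On a line along which $w_1$ varies while $w_2,\dots,w_{p-1}$ and $X\ne0$ stay fixed, $\sigma$ is bounded and nonconstant. This contradicts convexity. So $n=p-1$. By (\ref{QQ}), the conditional density of $Y$ given $(w_0,\bw)$ is then proportional to $\{b^{-1}+Q_p(w_0,\bw)+Y^2\}^{-(\nu+p+1)/2}$. This is the Student's $t$ autoregression of order $p$. $\blacksquare$

\subsection{Proof of Proposition \ref{pr}}

Here $\rho=0$. Put $D=1+\lambda Q_{p-1}(\bw)$ and
\[
Z=Q_{p-1}(\bw)+X^2+Y^2+\frac{\lambda X^2Y^2}{D}=Q_p(w_0,\bw)+\frac{1+\lambda Q_p(w_0,\bw)}{D}\,Y^2 .
\]
Let $f_{p+1}$ be proportional to $D^{-1/2}e^{-bZ/2}$ in the Gaussian case, where $1/b$ is the original conditional variance. Let it be proportional to $D^{-1/2}(1+bZ)^{-(\nu+p+1)/2}$ in the Student case. By the second expression for $Z$, the conditional law of $w_p$ is the stated one. Integrating out $w_p$ leaves a multiple of the integrable function
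\[
(1+\lambda Q_p)^{-1/2}e^{-bQ_p/2}\qquad\text{or}\qquad(1+\lambda Q_p)^{-1/2}(1+bQ_p)^{-(\nu+p)/2},
\]
evaluated at $(w_0,\bw)$. The first expression for $Z$ is symmetric in $X$ and $Y$, so integrating out $w_0$ leaves the same function of $(\bw,w_p)$. This gives a stationary solution. Reversing the block exchanges $X$ and $Y$ and preserves $Q_{p-1}(\bw)$. So $f_{p+1}$ is invariant under reversal, and the solution is time-reversible. $\blacksquare$

\end{document}
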